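# Hiding a Planted Partition in Dependent Multi-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sparse multi-layer contextual stochastic block model, Chatterjee, Nandy and Sadhu showed that the planted partition can be weakly recovered once the signal-to-noise ratios of the layers sum to more than one. Their layers are independent given the partition. We keep the law of every layer unchanged and find the threshold under the least favourable dependence. If the dependence is arbitrary, the sum is replaced by the maximum. If it acts on each pair of nodes separately, the sum is replaced by twice the area of a union of triangles. For many weak networks with total signal-to-noise ratio $t$, we find the exact amount of dependence needed to hide the partition. It is given by the Legendre transform of the Parisi formula. It vanishes for $t\le1$ and is below $0.12$ nats per node for $t<4\mathsf P_*^2\approx2.33$, where $\mathsf P_*$ is the Parisi constant. Above this second threshold, no bounded amount per node suffices.

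## 1 Introduction

A multiplex network records several kinds of relationship among the same individuals. One reason to analyse its layers together is that a community structure too faint to be seen in any one of them may be visible in their combination. The layers are rarely independent, however. Colleagues tend to be friends, and unrecorded traits of a person affect all of their ties at once. We ask how much of the gain from combining layers survives when their dependence is left unspecified.

We use the model of Chatterjee, Nandy and Sadhu [7]. The partition $\sigma$ is uniform on $\{\pm1\}^n$, and we write $\sigma_e=\sigma_i\sigma_j$ for a pair $e=\{i,j\}$. Given $\sigma$, the network $G_k$, $k\in[m]$, has independent edge indicators with
$$
\mathbb P(A^{(k)}_e=1\mid\sigma)=q_k(1+\theta_k\sigma_e),\qquad q_k=d_k/n,\quad 0<\theta_k\le1 .
$$
Thus $a_k=d_k(1+\theta_k)$ and $b_k=d_k(1-\theta_k)$ are the usual connection parameters, and $\lambda_k^2=d_k\theta_k^2$ is the signal-to-noise ratio. The covariate matrix is
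$$
B=\sqrt{\mu/n}\;u\sigma^\top+W\in\mathbb R^{p\times n},
$$
where $u$ and $W$ have independent standard Gaussian entries and $n/p\to\gamma$. Its signal-to-noise ratio is $\mu^2/\gamma$. We call $G_1,\dots,G_m,B$ the *layers* and write $Y$ for their collection. Outside Section 4, the parameters do not depend on $n$.

Let $\mathbb P_{\rm ind}$ be the law under which the layers are independent given $\sigma$. Its weak recovery threshold is [7]
$$
\lambda_1^2+\dots+\lambda_m^2+\mu^2/\gamma=1. \tag{1.1}
$$
The authors of [7] leave open what happens without conditional independence. We consider all forms of dependence at once.

**Definition 1.1.** A *coupling* is a law $\mathbb P$ of $(\sigma,Y)$ under which $(\sigma,B)$ and each $(\sigma,G_k)$ have exactly the laws above. Its *dependence* is
$$
\mathcal D(\mathbb P)=\mathrm{KL}(\mathbb P\,\|\,\mathbb P_{\rm ind}).
$$

This is the total correlation of the layers given $\sigma$. For two layers it is their conditional mutual information.

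Let $C=\mathbb E[\sigma\sigma^\top\mid Y]$, and let $\|\cdot\|$ denote the Euclidean or operator norm. We measure accuracy by the best squared overlap and by its worst case:
$$
\mathrm{ov}(\mathbb P)=\max_{\|\hat\sigma(Y)\|^2=n}\frac{\mathbb E\langle\hat\sigma,\sigma\rangle^2}{n^2}=\frac{\mathbb E\|C\|}{n},
\qquad
\mathrm{ov}_n(D)=\inf_{\mathcal D(\mathbb P)\le D}\mathrm{ov}(\mathbb P).
$$
If $\rho=\langle\sigma^1,\sigma^2\rangle/n$ is the overlap of two posterior samples, then
$$
\mathrm{ov}(\mathbb P)^2\le\mathbb E\rho^2=n^{-2}\,\mathbb E\|C\|_F^2\le\mathrm{ov}(\mathbb P). \tag{1.2}
$$
So weak recovery in the sense of [7] is possible if and only if $\liminf\mathrm{ov}(\mathbb P)>0$. The estimator is allowed to know the coupling.

### 1.1 Survey of related literature

The threshold for one network is due to Massoulié [19] and Mossel, Neeman and Sly [21, 22]. Lu and Sen [16] added covariates at bounded degree. Ma and Nandy [17] introduced the multi-layer model and treated diverging degrees. Gong, Huang and Li [13] recently gave polynomial-time algorithms that reach the threshold, and allowed each network to use a noisy copy of $\sigma$. In all of these works the layers are independent given $\sigma$.

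Particular models with dependent layers are studied in [3, 23, 25], with an emphasis on fitting and consistency. Work on robust recovery [12, 20] lets an adversary edit a network, which changes its law. In our setting no examination of a single layer can reveal a departure from the model.

Least informative couplings appear in the theory of unique information [5] and in decision theory. For a binary unknown, de Oliveira, Ishii and Lin [11] identify the worst coupling with the supremum of the sources in the Blackwell order. Section 3 combines that idea with the known threshold for labelled block models [15, 26]. The other results concern couplings that involve all $n$ labels at once.

Dembo, Montanari and Sen [10] showed that the Parisi constant governs extremal cuts of sparse random graphs. Our proofs use quiet planting [1], Lindeberg's method for spin glasses [6], S. Chatterjee's argument for disorder chaos [8], Subag's free energy of nearly orthogonal replicas [27], and a sequential coupling in the manner of Marton [18].

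### 1.2 Summary of our results

1. In Section 2 we show that under arbitrary dependence the sum in (1.1) becomes a maximum. Below this threshold, any unbounded amount of dependence per node can hide the partition, and the squared overlap can be made $O(1/\log n)$. Neither statement can be improved in general.
2. In Section 3 we find the threshold when the dependence is confined to individual pairs of nodes. Networks of very different densities then remain almost additive, however they are coupled.
3. In Section 4 we determine, for many weak networks, the exact trade-off between signal and dependence. This is our main result.

## 2 Weak Recovery under Arbitrary Dependence

Identically distributed layers can be coupled to be equal, and then they are worth only one layer. A sparse network cannot be made equal to a Gaussian matrix, or to a network of another density. Nevertheless the same conclusion holds for the threshold. Put
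$$
\lambda_{\max}^2=\max\{\lambda_1^2,\dots,\lambda_m^2,\mu^2/\gamma\}.
$$

**Theorem 2.1.**

1. If $\lambda_{\max}^2>1$, then $\liminf\mathrm{ov}_n(\infty)>0$.
2. If $\lambda_{\max}^2<1$, then for all large $n$ and every integer $1\le K\le\frac1{10}\log_2n$,
$$
\mathrm{ov}_n(mKn)\le 3/K .
$$
In particular, $\mathrm{ov}_n(D_n)\to0$ whenever $D_n/n\to\infty$, and $\mathrm{ov}_n(\infty)=O(1/\log n)$.

**Decoy partitions.** A layer below its own threshold is consistent with many nearly orthogonal partitions. We arrange for the same $K$ partitions to be posterior samples for every layer, and choose the true one among them at random. The combined data may reveal the list, but not the choice. The difficulty is to keep the marginal laws exact, which we do by using the isolated nodes of the networks. The proof is in Appendix A.

The next theorem shows that both quantitative features of Theorem 2.1 are needed.

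**Theorem 2.2.**

1. If $\sum_k\lambda_k^2>4\log2$, then $\liminf\mathrm{ov}_n(Rn)>0$ for every constant $R$.
2. For $m=1$ there is a nonempty open set of parameters, with $d_1>1$ and $\lambda^2_{\max}<1$, on which $\mathrm{ov}_n(\infty)$ is of exact order $1/\log n$.

In the second case, dependence can prevent weak recovery, yet every coupling allows a squared overlap far above the value $1/n$ of random guessing. The logarithm appears because a sparse network has entropy of order $n\log n$, while each decoy placed in the covariates costs order $n$. The proof is in Appendix B.

## 3 Weak Recovery under Pairwise Dependence

In this section and the next, only the networks are observed. Let $T_e=\{k:A_e^{(k)}=1\}$. Call a coupling *pairwise* if the sets $T_e$ are independent given $\sigma$ and, for every nonempty $T\subseteq[m]$,
$$
\mathbb P(T_e=T\mid\sigma)=d_T(1+\theta_T\sigma_e)/n
$$
with constants $d_T\ge0$ and $|\theta_T|\le1$. This is the kind of dependence considered in [3, 23]. Define
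$$
\Lambda=2\int_0^1\max_{k}\,d_k(\theta_k-c)_+\,dc .
$$

**Theorem 3.1.** If $\Lambda>1$, weak recovery is possible in polynomial time under every pairwise coupling. If $\Lambda<1$, it is impossible under some pairwise coupling.

Associate with $G_k$ the right triangle with vertices $(0,0)$, $(\theta_k,0)$ and $(0,d_k\theta_k)$. Twice its area is $\lambda_k^2$. Independence adds the areas, whereas the worst pairwise coupling takes the area of the union. For two networks with $\theta_1>\theta_2$ and $d_1\theta_1<d_2\theta_2$,
$$
\Lambda=\lambda_1^2+\frac{(\lambda_2\sqrt{d_2}-\lambda_1\sqrt{d_1})^2}{d_2-d_1},
$$
which tends to $\lambda_1^2+\lambda_2^2$ as $d_2/d_1\to\infty$.

For example, $\lambda_1^2=\lambda_2^2=0.8$ and $d_2=4d_1$ give $\Lambda=16/15$. No pairwise coupling hides this partition, but the coupling of Theorem 2.1 does. Theorem 3.1 is proved in Appendix C.

## 4 The Amount of Dependence Needed to Hide the Partition

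Section 2 points to $\mathcal D\asymp n$ as the scale on which (1.1) breaks down. We solve the problem on this scale when the signal is spread over many networks. Let $m$ and the parameters depend on $n$, and assume that for fixed $t>0$ and $d_{\max}$,
$$
\sum_{k=1}^m\lambda_k^2=t,\qquad \max_k\lambda_k\to0,\qquad 1\le d_k\le d_{\max},\qquad m\le n. \tag{4.1}
$$
The number of networks may grow arbitrarily slowly.

For independent $g_e\sim N(0,1/n)$, the Sherrington–Kirkpatrick free energy is
$$
F(\beta)=\lim_{n\to\infty}\frac1n\,\mathbb E\log\Big(2^{-n}\sum_{\tau\in\{\pm1\}^n}e^{\beta\sum_eg_e\tau_e}\Big).
$$
The limit exists and is given by the Parisi formula [28]. It is convex and differentiable [24]. It equals $\beta^2/4$ for $\beta\le1$ [2] and is strictly smaller for $\beta>1$ [29]. The Parisi constant is $\mathsf P_*=\lim_{\beta\to\infty}F(\beta)/\beta$, numerically $0.7632$. Define
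$$
R_*(t)=\sup_{\beta\ge0}\Big\{\frac{\beta\sqrt t}{2}-F(\beta)\Big\}-\frac t4 .
$$

**Theorem 4.1.** Assume (4.1) and let $R\ge0$ be a constant.

1. If $R<R_*(t)$, then $\liminf\mathrm{ov}_n(Rn)>0$.
2. If $t<4\mathsf P_*^2$ and $R>R_*(t)$, then $\mathrm{ov}_n(Rn)\to0$.

Comparing the partition function with its largest term gives $\beta\mathsf P_*-\log2\le F(\beta)\le\beta\mathsf P_*$. Gaussian integration by parts gives $F'(\beta)\le\beta/2$, so $R_*$ is nondecreasing. There are therefore three phases.

| Total signal | Dependence per node needed to prevent weak recovery |
|---|---|
| $t\le1$ | $R_*(t)=0$ |
| $1<t<4\mathsf P_*^2$ | $0<R_*(t)\le\log2-\mathsf P_*^2\approx0.111$ |
| $t>4\mathsf P_*^2\approx2.33$ | $R_*(t)=\infty$ |

**Why a spin glass appears.** The marginal laws force $\sigma$ to have energy $n\sqrt t/2$ in a weighted sum of the networks. The cheapest way to hide it is to make the networks pure noise, and then choose $\sigma$ among the partitions that have this energy by chance. For $t>1$ there are exponentially fewer such partitions than their expected number, and $R_*(t)$ is the deficit. For $t>4\mathsf P_*^2$ there are none. The proof is in Appendix D.

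*Remark 4.2.* The couplings with $\mathcal D\le Rn$ form a compact convex set of laws on a finite space. By the minimax theorem, in part 1 a single randomized estimator achieves weak recovery under all of them.

*Remark 4.3.* A diagonal argument gives a version for fixed $m$ with $\lambda_k^2=t/m$. In the case of part 1, weak recovery is possible for every sufficiently large fixed $m$. In the case of part 2, $\limsup_n\mathrm{ov}_n(Rn)\to0$ as $m\to\infty$.

## 5 Conclusion and Limitations

Without conditional independence, the additive threshold becomes a maximum under arbitrary dependence and a union of areas under pairwise dependence. For many weak networks with bounded dependence per node, it moves from $1$ to $4\mathsf P_*^2$ along the curve $R=R_*(t)$.

Theorem 4.1 does not cover covariates or a few strong networks. For those we have only the bounds of Section 2. The estimators in Theorems 2.2 and 4.1 are not shown to run in polynomial time. The open set in Theorem 2.2(2) is small, and we do not know the full region in which the rate is $1/\log n$.

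## Appendix A. Proof of Theorem 2.1

In all appendices, $\mathbb Q$ is the law of independent layers with $\theta_k=0$ and $\mu=0$, and $\ell_\sigma$ denotes a likelihood ratio of $\mathbb P_{\rm ind}(\cdot\mid\sigma)$ with respect to $\mathbb Q$. We write $S=\sum_i\sigma_i$. We often use the entropy inequality
$$
\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f. \tag{A.1}
$$

Part 1 follows by using the strongest layer alone. Weak recovery is possible from a network with $\lambda_k^2>1$ [19, 22], and from the top singular vector of $B$ when $\mu^2/\gamma>1$ [4]. We turn to part 2.

### A.1 Posterior samples from one layer

**Lemma A.1.** Let $X$ be a single layer with signal-to-noise ratio below one, and let $C_X=\mathbb E[\sigma\sigma^\top\mid X,S]$. Then $\mathbb E\|C_X\|_F^2=O(n\log n)$.

*Proof.* Let $\sigma,\tau$ be two posterior samples given $(X,S)$, with overlap $\rho$. We must show $\mathbb E\rho^2=O(\log n/n)$. If $X=G_k$, then for some $s<1$ and all large $n$,
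$$
\mathbb E_{\mathbb Q}[\ell_\sigma\ell_\tau]=\prod_e\Big(1+\frac{q_k\theta_k^2}{1-q_k}\sigma_e\tau_e\Big)\le e^{sn\rho^2/2}.
$$
Let $L$ be the density of $(X,S)$ with respect to $\mathbb Q$ times counting measure. Then $\mathbb P(L\le n^{-3})\le(n+1)n^{-3}$. The density of $(X,\sigma,\tau)$ is at most $4^{-n}\ell_\sigma\ell_\tau/L$. Two uniform sign vectors have overlap $r$ with probability at most $e^{-nr^2/2}$. Hence
$$
\mathbb P(|\rho|\ge y)\le(n+1)\big(n^{-3}+n^3e^{-(1-s)ny^2/2}\big).
$$
Taking $y^2=12\log n/((1-s)n)$ proves the claim.

If $X=B$, sample pairs $(\sigma,u)$ and $(\tau,v)$ from the posterior, and discard the exponentially unlikely event $\|u\|^2>(1+\delta)p$. We have $\mathbb E_{\mathbb Q}[\ell_{\sigma,u}\ell_{\tau,v}]=e^{\mu\rho\langle u,v\rangle}$. Its prior average over $v$ is $e^{\mu^2\rho^2\|u\|^2/2}$, which is at most $e^{sn\rho^2/2}$ with $s<1$ if $\delta$ is small. The rest is unchanged. ∎

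Draw $K$ posterior samples $\tau^1,\dots,\tau^K$ given $(X,S)$ and make them the columns of an $n\times K$ matrix. Let $U\subseteq[n]$ be determined by $X$. For $z\in\{\pm1\}^K$, let $N_U(z)$ count the rows in $U$ that equal $z$. Fourier expansion gives
$$
\big|2^KN_U(z)-|U|\big|\le\Delta_U:=\sum_{\emptyset\ne T\subseteq[K]}\Big|\sum_{i\in U}\prod_{a\in T}\tau_i^a\Big|. \tag{A.2}
$$
Each inner sum has conditional second moment $\sum_{i,j\in U}(C_X)_{ij}^{|T|}\le n\|C_X\|_F$. Since $2^K\le n^{1/10}$, Lemma A.1 gives, for large $n$,
$$
\mathbb E\Delta_U\le n^{9/10}. \tag{A.3}
$$

### A.2 The coupling

Draw $(B,S)$ from the model. Let the columns of $\Xi\in\{\pm1\}^{n\times K}$ be $K$ posterior samples given $(B,S)$. Call its vector of row counts $N=N_{[n]}$ its *type*. Let $J$ be independent and uniform on $[K]$, and let $\sigma$ be column $J$ of $\Xi$. Then $(\sigma,B)$ has the correct law. By symmetry, given $(N,J)$ the matrix $\Xi$ is uniform among those of type $N$.

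For each $k$ consider the following trial. Its law depends only on $N$, which determines $S$.

1. Draw $G$ from the law of $G_k$ given $S$. Let $\Xi'$ consist of $K$ posterior samples given $(G,S)$.
2. Let $V_0$ be the set of isolated nodes of $G$, and let $N'$ be the row counts of $\Xi'$ outside $V_0$. The trial *succeeds* if $N'(z)\le N(z)$ for all $z$.
3. On success, overwrite the rows in $V_0$ by a uniformly random arrangement with counts $N-N'$.

Condition on $G$ and on all rows outside $V_0$. Before step 3, each column restricted to $V_0$ is uniform among the sign vectors that bring its total to $S$. This is because permuting isolated nodes does not change the likelihood. The same is true after step 3. Hence $G$ together with any fixed column of the final $\Xi'$ has the law of $(G_k,\sigma)$ given $S$.

The trial is invariant under relabelling of the nodes. So on success $\Xi'$ is uniform of type $N$, and on failure each of its columns is uniform with sum $S$.

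Given $(B,\Xi,J)$, we now generate the networks independently. For network $k$, toss a coin with the success probability of its trial.

- On heads, draw $G_k$ from the law of $G$ given success and $\Xi'=\Xi$.
- On tails, draw $G_k$ from the law of $G$ given failure and given that column $J$ of $\Xi'$ equals $\sigma$.

By the two preceding paragraphs, $(\sigma,G_k)$ has exactly the required law.

### A.3 Dependence and overlap

The layers are independent given $(\Xi,J)$. Writing $\mathrm{Ent}$ for Shannon entropy,
$$
\mathcal D=\sum_{k=1}^mI(G_k;B,G_1,\dots,G_{k-1}\mid\sigma)\le m\,\mathrm{Ent}(\Xi,J\mid\sigma)\le mKn .
$$

By (A.2), a trial succeeds if $\Delta_{[n]}+\Delta_{V_0^c}\le|V_0|$, where the two terms refer to $\Xi$ and $\Xi'$ respectively. Chebyshev's inequality gives $|V_0|\ge cn$ with probability $1-O(1/n)$. By (A.3), with probability $1-O(n^{-1/10})$ all coins show heads and $N(z)\le2^{1-K}n$ for every $z$.

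On this event $\Xi^\top\Xi=\sum_zN(z)zz^\top\preceq2n\,\mathrm{Id}$. Conditionally on it, $J$ is uniform and independent of $(\Xi,Y)$. Averaging over $J$ gives
$$
\frac{\|\Xi^\top\hat\sigma\|^2}{Kn^2}\le\frac2K
$$
as a bound on the squared overlap of any estimator. Thus $\mathrm{ov}\le2/K+O(n^{-1/10})\le3/K$. ∎

## Appendix B. Proof of Theorem 2.2

### B.1 Proof of Theorem 2.2(1)

Discarding $B$ increases neither $\mathcal D$ nor $\mathrm{ov}$, so let $Y$ consist of the networks. The quantity $\mathcal I=\mathbb E\log\ell_\sigma(Y)$ is a sum over layers, so it is the same for all couplings. A direct calculation gives
$$
\mathcal I=(1+o(1))\frac n2\sum_kd_k\,\phi(\theta_k),\qquad \phi(\theta)=\sum_\pm\frac{1\pm\theta}2\log(1\pm\theta)\ge\frac{\theta^2}2 .
$$
Expanding the mean of $\mathrm{KL}(\mathbb P_{Y\mid\sigma}\|\mathbb Q)$ in two ways,
$$
\mathcal D(\mathbb P)+\mathcal I=I(\sigma;Y)+\mathrm{KL}(\mathbb P_Y\|\mathbb Q). \tag{B.1}
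$$

Fix $K$ and let $\Xi=(\sigma^1,\dots,\sigma^K)$ be posterior samples under $\mathbb P$. For $T\subseteq[K]$ put $\rho_T=n^{-1}\sum_i\prod_{a\in T}\sigma_i^a$. Each pair $e$ and layer $k$ contributes to $\mathbb E_{\mathbb Q}\prod_a\ell_{\sigma^a}$ the factor
$$
1+q_k\sum_{|T|\ge2}\theta_k^{|T|}\prod_{a\in T}\sigma_e^a+O(n^{-2}).
$$
Hence
$$
\log\mathbb E_{\mathbb Q}\prod_a\ell_{\sigma^a}\le \frac n2\sum_kd_k\sum_{|T|\ge2}\rho_T^2+O(1).
$$
For $|T|\ge2$, (1.2) gives $\mathbb E\rho_T^2=n^{-2}\sum_{i,j}\mathbb EC_{ij}^{|T|}\le\mathrm{ov}(\mathbb P)$.

Apply (A.1) conditionally on $\Xi$ with $f=\sum_a\log\ell_{\sigma^a}$. For a constant $c_K$,
$$
K\mathcal I\le I(\Xi;Y)+\mathrm{KL}(\mathbb P_Y\|\mathbb Q)+c_Kn\,\mathrm{ov}(\mathbb P)+O(1).
$$
Also $I(\Xi;Y)\le I(\sigma;Y)+(K-1)n\log2$. If $\mathcal D\le Rn$, then (B.1) yields
$$
c_K\,\mathrm{ov}(\mathbb P)\ge(K-1)\Big(\frac14\sum_k\lambda_k^2-\log2\Big)-R-o(1).
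$$
The right side is positive for large $K$. ∎

### B.2 Proof of Theorem 2.2(2)

Drop the index $k$. Let $\mathcal T(G)$ be the set of sign vectors that cut at most $bn$ edges of $G$. For $b>0$ it contains $\sigma$ with high probability. Let $w(G)=\mathbb E_\zeta\max_{\tau\in\mathcal T(G)}\langle\zeta,\tau\rangle$, where $\zeta$ is a standard Gaussian vector.

**Step 1: the width.** Fix $L$, and let $n_L$ count the nodes in components of size greater than $L$. Any $\tau\in\mathcal T(G)$ is constant on the smaller components, apart from some that cover at most $bLn$ nodes in total. Therefore
$$
w(G)\le\sqrt{2/\pi}\sum_{\text{components }V:\ |V|\le L}\sqrt{|V|}+\sqrt{n(n_L+bLn)} .
$$
The fraction of nodes in components of size $j$ converges in probability to $\nu_d(j)=e^{-dj}(dj)^{j-1}/j!$. At $d=1$ these numbers sum to one, and Stirling's bound gives $\nu_1(j)\le(2\pi j^3)^{-1/2}$. Hence
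$$
\sqrt{\frac2\pi}\sum_{j\ge1}\frac{\nu_1(j)}{\sqrt j}\le\frac1e\sqrt{\frac2\pi}+\frac1\pi\Big(\frac{\pi^2}6-1\Big)<0.4989 .
$$
Choose $L$ large and then $(a,b)$ close to $(2,0)$. Then $w(G)\le0.499n$ with high probability. The choice $a=2$ with $b>0$ small has $d>1$ and $\lambda^2<1$.

Next take $\mu=0.999\sqrt\gamma$ with $\gamma$ small. For some $\varepsilon>0$,
$$
\frac{\sqrt{1+\mu}-1}{\sqrt\gamma}>0.499+3\varepsilon. \tag{B.2}
$$
All these conditions persist in a neighbourhood of the chosen parameters.

**Step 2: a bound for all networks at once.** Put $K=5d\varepsilon^{-2}\log n$, and let
$$
\Phi_G(B)=\max\big\{\|BM^{1/2}\|_F:\ M\in\mathrm{conv}\{\tau\tau^\top:\tau\in\mathcal T(G)\},\ \|M\|\le n/K\big\},
$$
with value zero if the set is empty. This function is $\sqrt{n/K}$-Lipschitz in Frobenius norm. For a fixed graph, the Chevet–Gordon inequality [14] gives
$$
\mathbb E\,\Phi_G(W)\le\mathbb E\max_{\tau\in\mathcal T(G)}\|W\tau\|\le\sqrt{np}+w(G).
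$$
By Gaussian concentration, $\Phi_G(W)$ exceeds this bound by $\varepsilon n$ with probability at most $n^{-5dn/2}$. There are at most $n^{2dn}$ graphs with at most $dn$ edges. Moreover $\|B-W\|_F=O(\sqrt n)$ with high probability, so replacing $W$ by $B$ changes $\Phi_G$ by $o(n)$.

With high probability, then, $\Phi_G(B)\le\sqrt{np}+w(G)+2\varepsilon n$ for all these graphs simultaneously. This event involves only $B$, so its probability does not depend on the coupling.

**Step 3: conclusion.** Let
$$
\mathcal A=\{\tau\in\mathcal T(G):\|B\tau\|>\sqrt{np}+(0.499+2\varepsilon)n\}.
$$
Since $B\sigma\sim N(0,(1+\mu)n\,\mathrm{Id})$, (B.2) shows that $\sigma\in\mathcal A$ with high probability under any coupling. So with high probability the posterior gives $\mathcal A$ mass at least $1/2$. Then $C\succeq M/2$ for an average $M$ of matrices $\tau\tau^\top$ with $\tau\in\mathcal A$. Steps 1 and 2 force $\|M\|>n/K$.

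Thus $\mathrm{ov}_n(\infty)\ge(1-o(1))/(2K)$. Theorem 2.1 gives the matching upper bound. ∎

## Appendix C. Proof of Theorem 3.1

We use the following known threshold. Suppose each pair independently receives label $j$, from a finite set, with probability $\delta_j(1+\vartheta_j\sigma_e)/n$, and otherwise receives no label. Weak recovery is impossible if $\sum_j\delta_j\vartheta_j^2<1$ [15]. It is possible in polynomial time if $\sum_j\delta_j\vartheta_j^2>1$ [26, Theorem 5 and Proposition 2].

Let $f(c)=\max_kd_k(\theta_k-c)_+$ for $c\ge0$. A pairwise coupling is a labelled model with
$$
\sum_{T\ni k}d_T=d_k,\qquad\sum_{T\ni k}d_T\theta_T=d_k\theta_k .
$$
Hence $\sum_Td_T(\theta_T-c)_+\ge f(c)$. Integrating over $c\in[0,1]$ gives $\sum_Td_T\theta_T^2\ge\Lambda$, which proves the first claim.

For the second claim, note that $f$ is convex, nonincreasing and piecewise linear, and vanishes at $1$. So $f(c)=\sum_{j\ge1}\delta_j(\vartheta_j-c)_+$ for finitely many $\delta_j>0$ and $\vartheta_j\in(0,1]$. Add a label with $\vartheta_0=0$ and $\delta_0=\max_kd_k$. The resulting labelled model has $\sum_j\delta_j\vartheta_j^2=\Lambda$.

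Fix $k$, and consider weights $y_j\in[0,1]$ with $\sum_jy_j\delta_j=d_k$. The minimum of $\sum_jy_j\delta_j\vartheta_j$ over such weights is zero. By linear programming duality its maximum is $\min_{c\ge0}\{cd_k+f(c)\}\ge d_k\theta_k$. So some weights $y^{(k)}$ attain the value $d_k\theta_k$.

Put each pair with label $j$ into $G_k$ with probability $y_j^{(k)}$. This defines a pairwise coupling. It is generated from the labelled model without using $\sigma$, so it does not allow weak recovery when $\Lambda<1$. ∎

## Appendix D. Proof of Theorem 4.1

Define
$$
x_e=\frac1{\sqrt t}\sum_k\theta_k\big(A_e^{(k)}-q_k\big),\qquad H(\tau)=\sum_ex_e\tau_e=\sum_kH_k(\tau),
$$
where $H_k$ is the contribution of network $k$. Let $Z(\beta)$ be the average of $e^{\beta H(\tau)}$ over $\{\pm1\}^n$. Let $Z_S(\beta)$ be its average over the slice $\Sigma_S=\{\tau:\sum_i\tau_i=S\}$. The *Gibbs measure on $\Sigma_S$* has weights proportional to $e^{\beta H(\tau)}$. The *Gaussian model* is obtained by replacing $x$ with $g$.

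### D.1 Two lemmas

Consider two copies of the networks, each with law $\mathbb Q$. Suppose the pairs of corresponding edge indicators are independent and have correlation $v\in[0,1]$. Let $x,x'$ be computed from these copies. Let $(g_e,g_e')$ be independent centred Gaussian pairs with variances $1/n$ and correlation $v$.

**Lemma D.1.** Let $\Psi$ be a linear combination, with fixed coefficients, of finitely many functions
$$
\log\sum_\alpha\exp\Big(c_\alpha+\sum_e(c_{\alpha e}x_e+c'_{\alpha e}x'_e)\Big),
$$
where $c_{\alpha e}$ and $c'_{\alpha e}$ are bounded uniformly in $n$. Then
$$
\log\mathbb Ee^{\Psi(x,x')}=\log\mathbb Ee^{\Psi(g,g')}+o(n).
$$

*Proof.* By (4.1), the covariances of $(x_e,x_e')$ and $(g_e,g_e')$ differ by $o(1/n)$. Also $\mathbb Ex_e^4=o(1/n)$, and $\mathbb E\cosh(cx_e)=1+O(1/n)$ for each fixed $c$. By Cauchy–Schwarz, $\mathbb E|x_e|^3e^{c|x_e|}=o(1/n)$. The same holds for $g_e$.

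Fix all coordinates except $y=(x_e,x_e')$. The first three derivatives of $\Psi$ in $y$ are uniformly bounded. So $e^{\Psi(y)-\Psi(0)}$ is a quadratic polynomial with constant term one and bounded coefficients, up to an error $O(\|y\|^3e^{c\|y\|})$. Replacing $y$ by $(g_e,g_e')$ therefore multiplies its expectation by $1+o(1/n)$, uniformly in the other coordinates. There are fewer than $n^2$ replacements. ∎

The next lemma is a form of disorder chaos. The Gaussian argument follows [8]; see also [9] for exponential bounds.

**Lemma D.2.** Fix $\beta>0$, $v\in(0,1)$ and $\delta\in(0,1)$, and let $|S|\le n^{2/3}$. Draw $\sigma$ and $\sigma'$ independently from the Gibbs measures on $\Sigma_S$ for $x$ and $x'$. For some $c>0$ and all large $n$, their overlap satisfies $\mathbb P(|\rho|\ge\delta)\le e^{-cn}$.

*Proof.* The probability is the expectation of a ratio of partition functions. By Lemma D.1 we may work in the Gaussian model. Write $\mathbb E_v$ for the expectation at correlation $v$.

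Take two samples from each system. Let $\rho_{ab}$ be the overlap of sample $a$ of the first with sample $b$ of the second. For a nonnegative increasing function $f$, Gaussian integration by parts gives
$$
\frac d{dv}\mathbb E_vf(\rho^2)=\frac{\beta^2n}2\,\mathbb E_v\big[f(\rho_{11}^2)(\rho_{11}^2-\rho_{12}^2-\rho_{21}^2+\rho_{22}^2)\big]\le\beta^2n\,\mathbb E_v[\rho^2f(\rho^2)].
$$
The last step uses Chebyshev's association inequality, since $\rho_{11}$ and $\rho_{22}$ are i.i.d. given the disorder.

It follows that $\mathbb E_v\exp((\frac14-\beta^2v)n\rho^2)$ is nonincreasing while $\beta^2v\le\frac14$. At $v=0$ the two samples are independent and uniform on $\Sigma_S$, so it equals $e^{o(n)}$. With $v_0=\min\{v,1/(8\beta^2)\}$ we obtain $\mathbb E_{v_0}e^{n\rho^2/8}\le e^{o(n)}$. Hence, for every integer $j\geq 1$,
$$
\psi(v_0):=\mathbb E_{v_0}\rho^{2j}\le e^{o(n)}(8j/n)^j .
$$

Expanding $\rho^{2j}$ writes $\psi$ as a sum of terms $\mathbb E[\varphi(g)\varphi(g')]$. By the Hermite expansion, $\psi$ is a power series with nonnegative coefficients, and $\psi(1)\le1$. Write $v=v_0^\alpha$ with $\alpha\in(0,1]$. Hölder's inequality gives $\psi(v)\le\psi(v_0)^\alpha$, so
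$$
\mathbb P(|\rho|\ge\delta)\le e^{o(n)}\big(\delta^{-2}(8j/n)^\alpha\big)^j .
$$
Take $j=\lceil c'n\rceil$ with $c'$ small. ∎

### D.2 Proof of the lower bound on the dependence

Suppose that along a subsequence there are couplings with $\mathcal D\le Rn$ and $\mathrm{ov}\to0$. We show that $R\ge R_*(t)$.

Under (4.1), $\mathcal I=nt/4+o(n)$. So (B.1) gives
$$
I(\sigma;Y)+\mathrm{KL}(\mathbb P_Y\|\mathbb Q)\le n(R+t/4)+o(n). \tag{D.1}
$$
The marginal laws give $\mathbb EH(\sigma)=(n-1)\sqrt t/2$. They also give $\mathbb EH(\sigma)^2=O(n^2)$, because the standard deviations of the $H_k(\sigma)$ sum to $O(\sqrt{nm})$.

Fix $\beta$ and $K$. Let $\mathcal O$ be the set of $K$-tuples of sign vectors whose pairwise squared overlaps are at most $1/K$. Define
$$
\Psi(x)=\log\Big(2^{-Kn}\sum_{\tau^1,\dots,\tau^K}\exp\Big(\beta\,\mathbf 1_{\mathcal O}\sum_aH(\tau^a)\Big)\Big).
$$
By (1.2), $K$ posterior samples lie in $\mathcal O$ with probability tending to one. Apply (A.1) to their law given $Y$, and bound the contribution of $\mathcal O^c$ by Cauchy–Schwarz. This gives
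$$
\mathbb E_{\mathbb P}\Psi\ge K\big(n\beta\sqrt t/2-I(\sigma;Y)\big)-o(n). \tag{D.2}
$$

Since $Z\ge1$ by Jensen's inequality, $\Psi\le\log2+K\log Z$. In the Gaussian model, therefore, $\mathbb E\Psi\le KnF(\beta)+o(n)$. On $\mathcal O$ the variance of $\beta\sum_aH(\tau^a)$ is at most $\beta^2Kn$, and this bounds the squared Lipschitz constant of $\Psi$ in the standardized Gaussians. Gaussian concentration and Lemma D.1 give, for fixed $s>0$,
$$
\log\mathbb E_{\mathbb Q}e^{s\Psi}\le sKnF(\beta)+s^2\beta^2Kn/2+o(n).
$$
Apply (A.1) with $f=s\Psi$ and $s=K^{-1/2}$. Using (D.1) and (D.2),
$$
\frac{I(\sigma;Y)}n\ge\frac{\beta\sqrt t}2-F(\beta)-\frac{R+t/4+\beta^2/2}{\sqrt K}-o(1).
$$
By (D.1), the left side is at most $R+t/4+o(1)$. Let $K\to\infty$ and optimize over $\beta$. This proves part 1. ∎

### D.3 Proof of the upper bound on the dependence

The function $R_*$ is continuous on $(0,4\mathsf P_*^2)$. Choose $\eta\in(0,1)$ so small that
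$$
h:=\frac{\sqrt t}{2(1-\eta)}<\mathsf P_*\qquad\text{and}\qquad R_*(4h^2)<R.
$$
Choose $\beta>0$ with $F'(\beta)=h$, and put $\kappa=1-2h/\beta$.

We construct the coupling given $S$, and reveal $S$ to the estimator. When $|S|>n^{2/3}$, which has vanishing probability, we use $\mathbb P_{\rm ind}$. From now on fix any sequence of values with $|S|\le n^{2/3}$. Since the sequence is arbitrary, the estimates are uniform in $S$.

Draw provisional networks $\tilde A\sim\mathbb Q$, and compute $H$ from them. Draw $\sigma$ and an auxiliary $\tau$ independently from the Gibbs measure on $\Sigma_S$. By symmetry $\sigma$ is uniform on $\Sigma_S$. Given $\sigma$, the density of $\tilde A$ with respect to $\mathbb Q$ is $e^{\beta H(\sigma)}/Z_S(\beta)$.

**Step 1: the energy.** In the Gaussian model, $Z_S/Z\le e^{o(n)}$. The invariance $g_e\mapsto g_e\tau_e$ gives $\mathbb E[Z_S/Z]=1$. Hence $Z_S\ge Z/2$ with probability at least $e^{-o(n)}$. By Gaussian concentration, $\mathbb E\log Z_S=nF+o(n)$.

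Concentration and Lemma D.1 now give, for every fixed real $s$ and every $\beta'>0$,
$$
\log\mathbb E_{\mathbb Q}Z_S(\beta')^s\le n\big(sF(\beta')+s^2\beta'^2/4\big)+o(n).
$$
Taking $s$ small and of either sign shows that $n^{-1}\log Z_S(\beta')\to F(\beta')$ in $L^1$. By Jensen's inequality, for small $\delta>0$,
$$
\delta\,\mathbb E|H(\sigma)-nh|\le\mathbb E\log\sum_\pm e^{\mp\delta nh}\frac{Z_S(\beta\pm\delta)}{Z_S(\beta)} .
$$
Let $n\to\infty$ and then $\delta\to0$. Since $F'(\beta)=h$,
$$
\mathbb E|H(\sigma)-nh|=o(n). \tag{D.3}
$$

**Step 2: the dependence.** The total correlation of a law is its smallest divergence from a product law. Given $\sigma$, compare with the product law whose density is proportional to $e^{2hH(\sigma)}$. By Lemma D.1 its normalizing constant is $e^{nh^2+o(n)}$. So the total correlation of the provisional networks given $\sigma$ is at most
$$
n\big((\beta-2h)h-F(\beta)+h^2\big)+o(n)=nR_*(4h^2)+o(n)\le Rn. \tag{D.4}
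$$

**Step 3: the law of one layer.** The derivative of $\beta H(\sigma)-\log Z_S$ in $x_e$ is $\beta(\sigma_e-\mathbb E[\tau_e\mid\tilde A])$, and its second derivative is bounded. Switching on $\tilde A_e^{(k)}$ raises $x_e$ by $\theta_k/\sqrt t$. This determines the probability of that edge given $\sigma$ and all other indicators. Averaging, if $\mathcal F$ is generated by $\sigma$ and any collection of indicators other than $\tilde A_e^{(k)}$, then
$$
\mathbb P(\tilde A_e^{(k)}=1\mid\mathcal F)=q_k\Big(1+\frac{\beta\theta_k}{\sqrt t}\big(\sigma_e-\mathbb E[\tau_e\mid\mathcal F]+o(1)\big)\Big). \tag{D.5}
$$
The $o(1)$ term is $O(\theta_k+q_k)$, uniformly.

Let $U=\mathbb E[\tau\tau^\top\mid\sigma,\tilde A^{(k)}]$. We claim that, uniformly in $k$,
$$
\mathbb E\|U-\kappa\sigma\sigma^\top\|_F^2=o(n^2). \tag{D.6}
$$

Given $(\sigma,\tau)$, the density of $\tilde A$ is proportional to $e^{\beta H(\sigma)+\beta H(\tau)}/Z_S^2$. So every conditional edge probability in layer $k$ is $q_k(1+O(\theta_k))$. The chain rule for divergence gives
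$$
I(\tau;\tilde A^{(k)}\mid\sigma)=O(n^2q_k\theta_k^2)=O(n\lambda_k^2)=o(n).
$$
Let $\tau'$ be a conditionally independent copy of $\tau$ given $(\sigma,\tilde A^{(k)})$. By data processing, $I(\tau;\tau'\mid\sigma)=o(n)$.

Let $\rho$ and $\rho'$ be the overlaps of $\tau$ and $\tau'$ with $\sigma$. Given $(\sigma,\rho)$, the entries of $\tau$ are uniformly arranged within each community. Their mean $\bar\tau$ satisfies $\|\bar\tau-\rho\sigma\|_\infty=o(1)$. Hoeffding's inequality for sampling without replacement and (A.1) give, for every $s>0$,
$$
s\,\mathbb E|\langle\tau-\bar\tau,\tau'\rangle|\le I(\tau;\tau'\mid\sigma)+\log2+2s^2n .
$$
Letting $s\to0$ after $n\to\infty$ shows that $\langle\tau,\tau'\rangle/n-\rho\rho'\to0$ in $L^1$.

Put $\xi=\sigma^\top U\sigma/n^2=\mathbb E[\rho^2\mid\sigma,\tilde A^{(k)}]$. Then
$$
\mathbb E\|U-\xi\sigma\sigma^\top\|_F^2=\mathbb E\langle\tau,\tau'\rangle^2-n^2\,\mathbb E[\rho^2\rho'^2]=o(n^2).
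$$

It remains to identify $\xi$. Summing (D.5) over all pairs and all layers other than $k$ gives
$$
\mathbb E\big[H(\sigma)-H_k(\sigma)\mid\sigma,\tilde A^{(k)}\big]=\frac{\beta n}2(1-\xi)+o(n).
$$
Revealing layer $k$ one pair at a time, (D.5) also shows that $H_k(\sigma)$ is a drift of size $O(n\lambda_k^2)$ plus a martingale of variance $O(n\lambda_k^2)$. So $\mathbb E|H_k(\sigma)|=o(n)$. By (D.3), $\xi\to\kappa$ in $L^1$, and (D.6) follows.

**Step 4: exact marginal laws.** Treat each layer $k$ separately, going through the pairs in a fixed order. Let $\mathcal F_e$ be generated by $\sigma$ and the earlier indicators of $\tilde A^{(k)}$. Set
$$
r_e^{(k)}=\frac{q_k(1+\theta_k\sigma_e)-(1-\eta)\,\mathbb P(\tilde A_e^{(k)}=1\mid\mathcal F_e)}{\eta}.
$$
By (D.5), $r_e^{(k)}=q_k(1+O(\theta_k))$, which lies in $(0,1)$ for large $n$. With probability $1-\eta$ put $A_e^{(k)}=\tilde A_e^{(k)}$. Otherwise draw $A_e^{(k)}$ from $\mathrm{Bernoulli}(r_e^{(k)})$. All coins are fresh.

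Given $\mathcal F_e$ and the earlier coins of this layer, $A_e^{(k)}=1$ has probability exactly $q_k(1+\theta_k\sigma_e)$. So the law $\mathbb P$ of $(\sigma,A)$ is a coupling. Given $\sigma$, the layers were processed independently, which cannot increase total correlation. By (D.4), $\mathcal D(\mathbb P)\le Rn$.

**Step 5: the partition is hidden.** Let $\mathbb P^\circ$ be the law obtained by using $q_k$ in place of $r_e^{(k)}$. Our choice of constants gives $(1-\eta)\beta(1-\kappa)=\sqrt t$. So (D.5) yields
$$
\frac{r_e^{(k)}}{q_k}-1=\frac{(1-\eta)\beta\theta_k}{\eta\sqrt t}\big(\mathbb E[\tau_e\mid\mathcal F_e]-\kappa\sigma_e+o(1)\big).
$$
By Jensen's inequality and (D.6), the expected squares of the last bracket sum over $e$ to $o(n^2)$. Therefore
$$
\mathrm{KL}(\mathbb P\|\mathbb P^\circ)\le\sum_{k,e}\frac{\mathbb E(r_e^{(k)}-q_k)^2}{q_k(1-q_k)}=o(n^2)\sum_kq_k\theta_k^2=o(n). \tag{D.7}
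$$

Under $\mathbb P^\circ$, the data $A$ arise from $\tilde A$ by resampling each indicator with probability $\eta$, without reference to $\sigma$. Take two conditionally independent copies $(\tilde A,\sigma)$ and $(\tilde A',\sigma')$ given $A$. They are distributed as in Lemma D.2 with $v=(1-\eta)^2$. Let $\rho$ now denote the overlap of $\sigma$ and $\sigma'$.

Fix $\varepsilon\in(0,1)$ and an estimator $\hat\sigma(A)$ with $\|\hat\sigma\|^2=n$. Let $\mathcal E=\{\langle\hat\sigma,\sigma\rangle^2\ge\varepsilon n^2\}$ and $M=\mathbb E^\circ[\sigma\sigma^\top\mid A,\mathcal E]$. Given $A$ and that both copies satisfy $\mathcal E$, the mean of $\rho^2$ is
$$
\|M\|_F^2/n^2\ge(\hat\sigma^\top M\hat\sigma/n^2)^2\ge\varepsilon^2 .
$$
So $\rho^2\ge\varepsilon^2/2$ with conditional probability at least $\varepsilon^2/2$. By Lemma D.2,
$$
\mathbb P^\circ(\mathcal E)^2\le\mathbb E^\circ\big[\mathbb P^\circ(\mathcal E\mid A)^2\big]\le2\varepsilon^{-2}\,\mathbb P^\circ(\rho^2\ge\varepsilon^2/2)\le2\varepsilon^{-2}e^{-cn}.
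$$
Together with (D.7), this gives
$$
\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P^\circ)+\log2}{\log(1/\mathbb P^\circ(\mathcal E))}\to0,
$$
uniformly over estimators. As $\varepsilon$ was arbitrary, $\mathrm{ov}(\mathbb P)\to0$. This proves part 2. ∎
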